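# Limits of strengthening: Lower bounds for branch-and-cut that survive reformulation in the original variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A difficult integer program is often attacked by first strengthening its formulation and then applying branch-and-cut. We prove that this can fail even when unlimited computation is spent on the formulation. We require that the formulation uses the original variables and is fixed before the objective is known. For every $0<\varepsilon<1/2$ and all large $n$, we construct a stable set problem on $n$ vertices with the following property. For every system of at most $2^{n^{1-\varepsilon}}$ valid inequalities, some 0/1 objective requires $2^{n^{\varepsilon/4}}$ branchings and cuts, even with general split disjunctions and arbitrary split cuts. The limit on the number of rows is close to best possible, since $2^{O(n\log n)}$ inequalities describe any 0/1 polytope. For the traveling salesman problem on $N$ cities, we show that a fixed catalogue of $2^{N^{2-\varepsilon}}$ valid inequalities must contribute $2^{\Omega(N^{\varepsilon})}$ members to the solution of some instance, even if the resulting integer programs are solved exactly. No complexity assumption is used.

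**Keywords:** Integer programming, Branch-and-cut, Coefficient strengthening, Lower bound

## 1 Introduction

The running time of an integer programming solver depends heavily on the inequalities that describe the problem. Andersen and Pochet [1] proposed a general tool for improving these inequalities. Extending work of Bradley, Hammer and Wolsey [4], they strengthen one coefficient at a time relative to the integer hull. They use the tool to prepare difficult instances for branch-and-cut, and to find better models for a class of problems. The search for classes of facets, which underlies the best codes for the traveling salesman problem [2], has the same purpose.

Is there always a formulation, much smaller than a description of the integer hull, on which branch-and-cut is efficient for every objective?

Two lines of research come close to this question. The first bounds the size of proofs from a *given* formulation. Chvátal, Cook and Hartmann [6], Cook and Hartmann [7], Dadush and Tiwari [8] and Dey, Dubey and Molinaro [10] treat formulations with exponentially many rows. For compact pure integer formulations, Pudlák [21] treats Chvátal–Gomory cuts, Dash [9] split cuts, and Gläser and Pfetsch [13] branching on general disjunctions. These bounds do not extend to strengthened formulations, because adding the inequality to be proved makes the proof trivial.

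The second line considers *all* formulations, even with auxiliary variables. It bounds the number of rows needed to describe the hull (Göös, Jain and Watson [14]), or the number of integer variables (Cevallos, Weltge and Zenklusen [5], Schade, Sinha and Weltge [22]). These results do not account for cuts and branchings that are chosen after the objective is revealed.

In this paper we answer the question in the negative for formulations in the original variables. We give stable set problems on $n$ vertices for which no $2^{n^{1-\varepsilon}}$ valid inequalities, fixed in advance, make branch-and-cut efficient for all 0/1 objectives (Theorem 1 and Corollary 1). The inequalities may have arbitrary real coefficients, and their validity need not be proved. A superpolynomial bound holds for as many as $2^{\delta n/\log^5 n}$ inequalities, where $\delta>0$ is a constant. For comparison, a 0/1 polytope has only $O((n-2)!)$ facets [11].

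For the traveling salesman problem we obtain a stronger conclusion (Theorem 2). Karp and Papadimitriou [20] showed that no class of inequalities recognizable in NP describes the polytope, unless NP = coNP. We show, without assumptions, that any class of $2^{O(N\log N)}$ valid inequalities must contribute $2^{\Omega(N/\log N)}$ members on some instance with $N$ cities. Conclusions drawn from integrality are free in this count.

The new ingredient in both proofs is a construction in which a fixed valid inequality is helpful for only an extremely small fraction of the objectives. A union bound then handles all rows at once. The other tools are adapted from earlier work, and we prove the versions that we need. Lemma 4 and Proposition 1 follow Gläser and Pfetsch [13]; see also [3, 12]. Lemma 5 is the bottleneck counting of Haken and Cook [15] and Jukna [18], as applied to random formulas in [16, 23]. Lemma 7 uses the parity argument of Jeroslow [17], which Kaibel and Weltge [19] applied to tours.

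We use the following notation. The set $P_I\subseteq\{0,1\}^n$ contains the feasible solutions of a 0/1 program. A *catalogue* is a finite set $F$ of linear inequalities that are valid for $P_I$. The rows of any formulation in the original variables form a catalogue. We write $[m]:=\{1,\dots,m\}$, and logarithms have base 2.

Section 2 defines branch-and-cut proofs and develops the bound for stable sets. Section 3 applies it to coefficient strengthening, and Section 4 treats the traveling salesman problem. All proofs are collected in the appendix.

## 2 Theoretical foundation

We state the main theorem in Section 2.1 and describe the instances in Section 2.2. Section 2.3 limits the effect of a single valid inequality, and Section 2.4 extends this to whole proofs.

### 2.1 Branch-and-cut relative to a catalogue

Fix an integer $p\ge1$, and consider the problem $\max\{c^Tx:x\in P_I\}$.

**Definition 1** *A branch-and-cut proof of $c^Tx<\gamma$ from $F$ is a finite rooted tree with a system of inequalities at every node. The system at the root is $F$. At each internal node, one of the following operations is applied.*

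*(i) Branching. For some $(\pi,\pi_0)\in\mathbb Z^{n+1}$, two children are formed by adding $\pi^Tx\le\pi_0$ and $\pi^Tx\ge\pi_0+1$ respectively.*

*(ii) Split cut. One child is formed by adding a rational inequality that is valid for both polyhedra that some branching would create.*

*(iii) $p$-row cut. One child is formed by adding a rational inequality that holds for all 0/1 solutions of some $p$ nonnegative combinations of the current rows.*

*At a leaf, the system has no real solution with $c^Tx\ge\gamma$. The size of the proof is the number of operations.*

Operation (ii) includes Chvátal–Gomory cuts, mixed integer Gomory cuts and lift-and-project cuts for one variable. Operation (iii) includes lifted cover inequalities and the coefficient reduction of [4]. Cuts may be used to derive further cuts, and the rows of $F$ are not counted in the size.

**Theorem 1** *For every $p$ there is a $\delta>0$ such that the following holds for all large $n$ and all integers $k$ with $4\log n\le k\le n^{1/6}$. There are a graph $G$ on $n$ vertices and a distribution on objectives $c\in\{0,1\}^n$, together with an integer $\gamma$, such that for every catalogue $F$ for the stable sets of $G$ with*
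$$\log|F|\le \frac{\delta n}{k^2\log n},$$
*the following statements hold with probability at least $1-2^{-k}$.*

*(i) Every stable set satisfies $c^Tx\le\gamma-1$.*

*(ii) Every branch-and-cut proof of $c^Tx<\gamma$ from $F$ has size at least $2^{k/(5\log k)}$.*

By (i), a run of branch-and-cut that solves the instance gives a proof of $c^Tx<\gamma$.

**Corollary 1** *Fix $p$ and $0<\varepsilon<1/2$. For all large $n$ there is a stable set problem on $n$ vertices such that, for every catalogue with at most $2^{n^{1-\varepsilon}}$ rows, solving some 0/1 objective requires at least $2^{n^{\varepsilon/4}}$ operations.*

The choice $k=\lfloor\log^2n\rfloor$ in Theorem 1 allows $2^{\delta n/\log^5n}$ rows and gives the lower bound $n^{\Omega(\log n/\log\log n)}$.

### 2.2 The graph and its objectives

Let $K$ be the smallest power of two with $K\ge2(p+1)k$. Let $d$ be the largest integer with $6K^2kd\,2^d\le n$, and define
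$$q:=2^d,\qquad \ell:=2Kkd,\qquad H:=kq/8 .$$
Then $d=\Theta(\log n)$, $d\le k/4$ and $q=\Theta(n/(k^3\log n))$. Since $k\le n^{1/6}$, for large $n$ and a suitable $\delta$ we have
$$K\ge64,\qquad q\ge16K^2d,\qquad H\ge \frac{\delta n}{k^2\log n}. \tag{1}$$
In particular $K\le q$, $\ell\le q$ and $\ell K\le H$.

Identify the field $\mathbb F_q$ with $\mathbb F_2^d$. Let $\psi:\mathbb F_q\to[K]$ give the first $\log K$ bits of an element, where such bit strings are identified with $[K]$. Fix a set $J\subseteq\mathbb F_q$ of size $\ell$. Let $\mathcal P$ be the set of the $q^k$ polynomials over $\mathbb F_q$ of degree less than $k$.

For $f,g\in\mathcal P$ and $j\in J$, every bit of $f(j)$ is an $\mathbb F_2$-linear function of the $kd$ bits of $f$. The same holds for $\psi(g(j))$ and $g$. Compute each of these bits by a chain of $kd$ partial sums, with a new Boolean variable for each partial sum. This gives at most $2\ell kd^2$ equations over $\mathbb F_2$. Each has at most four satisfying assignments to its own variables, and each concerns only $f$ or only $g$.

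The graph $G$ has three types of vertices. Every vertex is labeled by an assignment to some of the Boolean variables.

1. For every equation and each of its satisfying assignments, there is a vertex with that assignment as its label.
2. For $j\in J$ and $a\in\mathbb F_q$, there is a vertex $(j,a)$ with label "$f(j)=a$".
3. For $j\in J$, $a\in\mathbb F_q$ and $h\in[K]$, there is a vertex $(j,a,h)$ with label "$\psi(g(j))=h$".

Two vertices are adjacent if their labels contradict each other. In addition, $(j,a)$ is adjacent to $(j,a,h)$ for every $h$. There are at most $8\ell kd^2+\ell q+\ell Kq\le3\ell Kq\le n$ vertices. We add isolated vertices to reach $n$.

The vertices of one equation form a clique, and so do the vertices of type 2 with the same $j$. We call these cliques *basic*, and denote their number by $\gamma_0$.

Choose maps $\rho_j:\mathbb F_q\to[K]$, $j\in J$, independently and uniformly among the maps that take every value exactly $q/K$ times. The objective $c$ gives weight one to the vertices of types 1 and 2 and to the vertices $(j,a,\rho_j(a))$. All other weights are zero. Set
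$$\gamma:=\gamma_0+\ell q/K .$$

We say that $f$ and $g$ *collide at $j$* if $\rho_j(f(j))=\psi(g(j))$. The *test point* $z(f,g)$ is the incidence vector of the vertices of weight one whose labels are true for $(f,g)$. The construction gives three properties directly.

- We have $c^Tz(f,g)=\gamma$.
- The vector $z(f,g)$ is the sum of a vector that depends only on $f$ and a vector that depends only on $g$.
- The only edges inside $z(f,g)$ join $(j,f(j))$ to $(j,f(j),\psi(g(j)))$, for those $j$ at which $f$ and $g$ collide.

**Lemma 1** *With probability at least $1-(2/e)^{2kd}$, every stable set of $G$ has weight at most $\gamma-1$.*

### 2.3 The effect of a fixed valid inequality

Let $w^Tx\le b$ be valid for the stable sets of $G$. For every pair $(j,h)$, list the elements $a\in\mathbb F_q$ in order of nonincreasing $w_{(j,a,h)}$. Ties are broken independently of $\rho$. Let $B_{j,h}$ be the longest initial segment of this list on which $\rho_j$ equals $h$. We say that the inequality *guesses* $(j,a)$ if $a\in B_{j,h}$ for some $h$.

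An inequality can cut off a test point only through a collision at a pair that it guesses.

**Lemma 2** *If $w^Tz(f,g)>b$, then $f$ and $g$ collide at some $j$ for which $(j,f(j))$ is guessed.*

The inequality $c^Tx\le\gamma-1$ guesses every pair. An inequality that is chosen before the objective is very unlikely to guess many.

**Lemma 3** *A fixed valid inequality guesses $H$ or more pairs with probability at most $4^{-H}$.*

### 2.4 From single inequalities to proofs

We now fix $\rho$. A *triangle* is a set of the form $\{(f,g)\in\mathcal P^2:\alpha(f)<\beta(g)\}$, where $\alpha$ and $\beta$ are real functions. The intersection of a triangle with a product set is again a triangle. The *violation set* of an inequality consists of the pairs whose test points violate it. By the second property of test points, every violation set is a triangle.

**Definition 2** *Let $\mathcal H$ be a family of triangles, called hypotheses. A derivation from $\mathcal H$ is a sequence of triangles, called lines. Each line is contained either in the union of at most $p+1$ earlier lines, or in the union of one hypothesis and at most one earlier line. A refutation is a derivation whose last line is $\mathcal P^2$.*

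The next lemma removes one branching at the cost of a small factor.

**Lemma 4** *Let $\Delta$ and $\overline\Delta$ be complementary triangles. If $\mathcal H\cup\{\overline\Delta\}$ has a refutation of length $S$, then there is a derivation from $\mathcal H$ of length at most $(kd+1)S$ whose last line is $\Delta$.*

**Proposition 1** *Suppose there is a branch-and-cut proof of $c^Tx<\gamma$ from $F$ of size $T$. Then the violation sets of the members of $F$ have a refutation of length at most*
$$\bigl((p+1)(n+1)+1\bigr)(2T+1)^{\log(kd+2)} .$$

It remains to show that refutations are long. The *width* of $f$ in a triangle $\Delta$ is the smallest size of a set $J'\subseteq J$ such that every $g$ with $(f,g)\in\Delta$ collides with $f$ somewhere in $J'$. The width is infinite if no such set exists. The width of $g$ is defined symmetrically.

**Lemma 5** *If every $g$ has width at most $W$ in a triangle, then the fraction of $f\in\mathcal P$ with width at least $k$ is at most $(W/K)^k$. The same holds with the roles of $f$ and $g$ exchanged.*

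**Proposition 2** *If every member of $F$ guesses fewer than $H$ pairs, then every refutation from the violation sets of $F$ has length at least $2^{k-2}$.*

Theorem 1 follows by comparing the two propositions.

## 3 Effect of coefficient strengthening

We now apply Corollary 1 to three ways of improving a formulation.

(a) The formulation is strengthened once, before the objective is known.

(b) The coefficients to be strengthened are selected with the objective in view.

(c) Small subproblems are analyzed completely, and their facets are added.

An *exact step* is an operation of [1] relative to the integer hull. It selects a row and strengthens, as much as possible, either the right hand side or the coefficient on the surplus variable of another row. Although (b) depends on the objective, a single catalogue can contain the outcomes of all short sequences of exact steps.

**Corollary 2** *For the stable set problem of Corollary 1 and large $n$, the bound $2^{n^{\varepsilon/4}}$ holds for some 0/1 objective when all of the following rows are available together.*

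*(a) Any fixed set of at most $2^{n^{1-2\varepsilon}}$ valid inequalities.*

*(b) Every row that occurs in any sequence of at most $n^{1-2\varepsilon}$ exact steps, started from a fixed formulation with at most $2^{n^{\varepsilon/2}}$ rows.*

*(c) Every facet of every projection of the stable set polytope onto at most $n^{1-2\varepsilon}$ variables.*

Part (a) puts no limit on the work spent on the inequalities. For example, it covers any fixed formulation of polynomial size in which no coefficient can be strengthened.

Andersen and Pochet also strengthen the coefficient on a binary variable by solving a linear program with that variable fixed. The result is a split cut. Such steps are therefore covered by Definition 1, and they may be applied to cuts as well as to original rows.

Some restriction on exact steps is necessary. One exact step on the right hand side of $c^Tx\le n$ solves the problem.

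## 4 Strengthening a traveling salesman formulation

The traveling salesman problem on $N$ cities has one variable for each edge of the complete graph. Solvers start from the degree equations and the bounds $0\le x\le1$, whose integer solutions are the 2-factors. They then add subtour inequalities, combs and other members of a catalogue as needed [2]. We bound the number of members that must be added.

**Theorem 2** *Let $k$ be an integer with $1\le k\le N/105$. Let $F$ be a catalogue for the tours on $N$ cities with*
$$\log|F|\le\frac{N^2}{10^6k}-1 .$$
*Then there is a non-Hamiltonian graph $G$ on the $N$ cities such that every set of fewer than $\frac12(4/3)^k$ members of $F$ is satisfied by some 2-factor of $G$.*

Consider a *row generation method* that starts from the degree equations and bounds. It may add members of $F$. It may branch in any way that retains all integer points, and it may add any inequality that is valid for the integer points of the current system. It stops when the LP bounds at all leaves prove optimality. This model includes exact solution of the current integer program, and exact coefficient strengthening relative to its integer hull.

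**Corollary 3** *Fix a catalogue $F$ for each $N$, and let $0<\varepsilon\le1$. For large $N$, there is an instance with distances 1 and 2 on which every row generation method uses*

*(i) $2^{\Omega(N^\varepsilon)}$ members of $F$, if $|F|=2^{O(N^{2-\varepsilon})}$;*

*(ii) $2^{\Omega(N/\log N)}$ members of $F$, if $|F|=2^{O(N\log N)}$.*

Part (ii) covers all subtour, comb and clique tree inequalities together. It continues to hold after adding any $2^{O(N\log N)}$ further valid inequalities, along with all their relabelings.

Both ends of the trade-off in Theorem 2 are optimal up to constant factors in the exponents. The subtour inequalities, of which there are fewer than $2^N$, exclude every 2-factor of a non-Hamiltonian graph. At the other end, take the inequalities $x(E(G))\le N-1$ for all non-Hamiltonian graphs $G$. This catalogue has at most $2^{N(N-1)/2}$ members, and one member suffices for each $G$.

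We construct the graphs of Theorem 2 from digraphs. A *switch* is a path on three vertices whose two edges can be traversed in both directions. Its middle vertex has no other arcs. Arcs that meet the switch from outside are red or blue. Red arcs enter at the first vertex and leave from the third. Blue arcs enter at the third vertex and leave from the first. A Hamiltonian cycle passes straight through each switch, so it enters and leaves on arcs of the same color.

Let $L:=\lfloor N/(105k)\rfloor$. Let $\tau_i:[L]^2\to\{0,1\}$, $i\in[k]$, be tables of bits. The digraph $D_\tau$ has two *ladders* $\lambda\in\{1,2\}$, each with two sides $s\in\{0,1\}$.

1. There are vertices $u(\lambda,i,s)$ for $0\le i\le k$. There are switches $A(\lambda,i,a,s)$ and $B(\lambda,i,a,s)$ for $i\in[k]$ and $a\in[L]$.

2. For all indices there are red arcs
$$u(\lambda,i-1,s)\to A(\lambda,i,a,s),\qquad B(\lambda,i,a,s)\to u(\lambda,i,s),$$
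$$A(\lambda,i,a,s)\to B(\lambda,i,a',s\oplus\tau_i(a,a')).$$

3. The four switches $A(\cdot,i,a,\cdot)$ form a *group*, and so do the four switches $B(\cdot,i,a,\cdot)$. Number the groups from $1$ to $2kL$, and add vertices $r_0,\dots,r_{2kL}$. For group $m$, add the arc $r_{m-1}\to r_m$. Also add a blue path from $r_{m-1}$ through the four switches of the group to $r_m$.

4. Add the two return arcs $u(1,k,0)\to u(1,0,1)$ and $u(2,k,1)\to u(2,0,1)$. Finally, add the arcs $r_{2kL}\to u(1,0,0)$, $u(1,k,1)\to u(2,0,0)$ and $u(2,k,0)\to r_0$.

The digraph has $26kL+4k+5\le35kL$ vertices. Replace every vertex $y$ by an undirected path $y^{\rm in}y^{\rm mid}y^{\rm out}$, and every arc $y\to y'$ by the edge $y^{\rm out}(y')^{\rm in}$. Subdivide the edge $r_0^{\rm in}r_0^{\rm mid}$ until there are $N$ vertices, and call the result $G_\tau$. This standard transformation maps cycle covers affinely to 2-factors. The graph $G_\tau$ is Hamiltonian if and only if $D_\tau$ is.

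A *selection* is a vector $v=((a_i,a_i'))_{i\in[k]}\in([L]^2)^k$. Given $v$ and strings $\sigma^1,\sigma^2\in\{0,1\}^k$, we define a cycle cover of the complete digraph. It contains the five arcs in step 4 and the red paths
$$u(\lambda,i-1,s)\to A(\lambda,i,a_i,s)\to B(\lambda,i,a_i',s\oplus\sigma_i^\lambda)\to u(\lambda,i,s\oplus\sigma^\lambda_i).$$
It uses the arc $r_{m-1}\to r_m$ for each group $m$ that these paths visit, and the blue path for every other group.

Let $z(v,\sigma^1,\sigma^2)$ be the corresponding 2-factor. For fixed $v$, this vector is an affine function of $(\sigma^1,\sigma^2)$. Write $\tau(v):=(\tau_i(a_i,a_i'))_{i\in[k]}$. Then $z(v,\tau(v),\tau(v))$ is a 2-factor of $G_\tau$.

**Lemma 6** *The vector $z(v,\sigma^1,\sigma^2)$ is a tour if $\sigma^1$ has even parity and $\sigma^2$ has odd parity. No graph $G_\tau$ is Hamiltonian.*

**Lemma 7** *For every inequality that is valid for all tours, and every selection $v$, there are strings $\xi^1(v)$ and $\xi^2(v)$ with the following property. If $z(v,\sigma^1,\sigma^2)$ violates the inequality, then $\sigma^1=\xi^1(v)$ or $\sigma^2=\xi^2(v)$.*

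To cut off many of these 2-factors of $G_\tau$, an inequality must therefore predict $\tau(v)$ for many selections.

**Lemma 8** *Let $\xi$ be a fixed map from selections to $\{0,1\}^k$. Let the entries of the tables be independent uniform bits. With probability at least $1-(3/4)^{kL^2/8}$, the fraction of selections with $\tau(v)=\xi(v)$ is at most $(3/4)^k$.*

## 5 Concluding remarks

For the stable set problems constructed here, a formulation in the original variables makes branch-and-cut efficient for all objectives only if it has almost exponentially many rows. For the traveling salesman problem, no fixed catalogue of $2^{N^{2-\varepsilon}}$ inequalities makes row generation polynomial.

These are worst case results on constructed instances, and they are consistent with the practical gains reported in [1]. They do not cover formulations with auxiliary variables. Theorem 1 also does not cover exact strengthening, relative to the full integer hull, of cuts generated during the search. We do not know whether the trade-off in Theorem 2 is optimal between its two ends.

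## Appendix. Proofs

**PROOF OF LEMMA 1.** A fixed pair $(f,g)$ collides at each $j$ independently with probability $1/K$. Hence the probability that some pair has no collision is at most $q^{2k}e^{-\ell/K}=(2/e)^{2kd}$. Assume that every pair has a collision.

A stable set has at most one vertex in each basic clique. For each $j$, its vertices $(j,a,h)$ have a common value $h=h_j$, so at most $q/K$ of them have weight one. A stable set of weight at least $\gamma$ therefore meets every basic clique. It also contains $(j,a,h_j)$ whenever $\rho_j(a)=h_j$.

The labels of its vertices of type 1 are consistent and satisfy all equations, so they are true for some pair $(f,g)$. Consistency of the other labels implies that the set contains $(j,f(j))$ and that $h_j=\psi(g(j))$, for every $j$. At a collision $j$, the set then contains the adjacent vertices $(j,f(j))$ and $(j,f(j),h_j)$. This is a contradiction. □

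**PROOF OF LEMMA 2.** Suppose $(j,f(j))$ is not guessed at any collision $j$. Consider a collision $j$, and let $h:=\psi(g(j))=\rho_j(f(j))$. Since $f(j)\notin B_{j,h}$, some element $a'$ with $\rho_j(a')\ne h$ precedes $f(j)$ in the list for $(j,h)$. The vertex $(j,a',h)$ has weight zero in $c$, so it does not belong to $z(f,g)$. Furthermore
$$w_{(j,a',h)}\ge w_{(j,f(j),h)} .$$

Replace $(j,f(j),h)$ by $(j,a',h)$ at every collision. All labels in the resulting set are true for $(f,g)$. The set contains $(j,a)$ only for $a=f(j)$, and it contains no vertex of the form $(j,f(j),\cdot)$. Hence it is stable. Its incidence vector $x$ satisfies $w^Tz(f,g)\le w^Tx\le b$. □

**PROOF OF LEMMA 3.** Suppose at least $H$ pairs are guessed. Then there are nonnegative integers $m_{j,h}$ with sum $H$ such that $\rho_j$ equals $h$ on the first $m_{j,h}$ elements of the list for $(j,h)$. There are at most $2^{H+\ell K}\le4^H$ choices of these integers.

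Fix one choice, and let $m_j:=\sum_hm_{j,h}$. If two of the segments for the same $j$ intersect, the event is impossible. Otherwise it prescribes $m_j$ values of $\rho_j$. These values occur with probability at most
$$\frac{(q/K)^{m_j}}{q(q-1)\cdots(q-m_j+1)}\le\Bigl(\frac eK\Bigr)^{m_j}.$$
The inequality holds because the factors in the denominator have geometric mean at least $(q!)^{1/q}\ge q/e$. The maps $\rho_j$ are independent and $K\ge64$. The total probability is therefore at most $(4e/K)^H\le4^{-H}$. □

**PROOF OF LEMMA 4.** Write $\Delta=\{\alpha(f)<\beta(g)\}$. Replace each value $y$ of $\alpha$ or $\beta$ by the number of $f'$ with $\alpha(f')<y$. This does not change $\Delta$. The values now lie in $\{0,\dots,2^{kd}\}$, so they have $kd+1$ bits.

Let $\alpha_i$ and $\beta_i$ be the integers formed by the leading $i$ bits, and let $\Delta_i:=\{\alpha_i(f)<\beta_i(g)\}$. Then
$$\emptyset=\Delta_0\subseteq\Delta_1\subseteq\dots\subseteq\Delta_{kd+1}=\Delta .$$
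A pair belongs to $\Delta_i\setminus\Delta_{i-1}$ exactly when $\alpha_{i-1}(f)=\beta_{i-1}(g)$, the $i$-th bit of $\alpha(f)$ is 0, and the $i$-th bit of $\beta(g)$ is 1.

For $i=1,\dots,kd+1$ in turn, write a copy of the given refutation in which each line $\Lambda$ is replaced by
$$\Lambda^i:=\Delta_{i-1}\cup(\Delta_i\cap\Lambda).$$
The last line of copy $i$ is $\Delta_i$.

We first check that $\Lambda^i$ is a triangle. Write $\Lambda=\{\alpha'(f)<\beta'(g)\}$ with all values in $(0,1)$. Define $\alpha''(f)$ as $2\alpha_{i-1}(f)+\alpha'(f)$ if the $i$-th bit of $\alpha(f)$ is 0, and as $2\alpha_{i-1}(f)+1$ otherwise. Define $\beta''(g)$ as $2\beta_{i-1}(g)+\beta'(g)$ if the $i$-th bit of $\beta(g)$ is 1, and as $2\beta_{i-1}(g)$ otherwise. Then $\Lambda^i=\{\alpha''(f)<\beta''(g)\}$.

To cover $\Lambda^i$, use the copies of the earlier lines that cover $\Lambda$. Each of them contains $\Delta_{i-1}$. If no earlier line was used, use $\Delta_{i-1}$ itself, which is either empty or the last line of the preceding copy. A hypothesis from $\mathcal H$ is kept. The hypothesis $\overline\Delta$ is dropped, since it is disjoint from $\Lambda^i\subseteq\Delta$. Thus the conditions of Definition 2 hold. □

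**PROOF OF PROPOSITION 1.** Add the row $c^Tx\ge\gamma$ to every system. Its violation set is empty, so it can be omitted from the hypotheses afterwards.

We first replace cuts by branchings. Scale a cut to the form $a^Tx\le b$ with integer data. Branch on $a^Tx\le b$ or $a^Tx\ge b+1$, and continue the proof in the first child. For a split cut, one further branching divides the second child into two infeasible leaves. For a $p$-row cut, declare the second child a leaf.

The new tree has at most $2T+1$ leaves. At each leaf there are at most $p+1$ nonnegative combinations of the rows with no common 0/1 solution. At an infeasible leaf, Farkas' lemma gives the single combination $0\le-1$.

Let $S_0:=(p+1)(n+1)+1$ and $\theta:=\log(kd+2)$. We prove by induction that, at a node with $t$ leaves below it, the violation sets of the rows have a refutation of length at most $S_0t^\theta$.

Consider a leaf. By Carathéodory's theorem, each of its combinations uses at most $n+1$ rows. List the violation sets of the partial sums. Each is contained in the union of the preceding one and the violation set of a row. Since test points are 0/1 vectors, the violation sets of the complete sums cover $\mathcal P^2$. This gives a refutation of length at most $S_0$.

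Now consider a branching whose subtrees have $t_1\le t_2$ leaves. Test points are integral, so the two new rows have complementary violation sets. Call them $\overline\Delta$ for the first subtree and $\Delta$ for the second. Apply Lemma 4 to the first subtree to derive $\Delta$. Then append the refutation for the second subtree, using the line $\Delta$ in place of the hypothesis $\Delta$. This is allowed because $p+1\ge2$. The total length is at most
$$S_0\bigl((2^\theta-1)t_1^\theta+t_2^\theta\bigr)\le S_0(t_1+t_2)^\theta .$$
The inequality holds because $(t_1+t_2)^\theta-t_2^\theta$ is nondecreasing in $t_2$, and equals $(2^\theta-1)t_1^\theta$ at $t_2=t_1$. □

**PROOF OF LEMMA 5.** The values of a uniform polynomial in $\mathcal P$ at $k$ distinct points are independent and uniform. The maps $\rho_j$ and $\psi$ take all their values equally often. Hence prescribing $k$ of the values $\rho_j(f(j))$ leaves a fraction $K^{-k}$ of the polynomials, and the same holds for the values $\psi(g(j))$. By symmetry it suffices to prove the first statement.

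Let $\Delta=\{\alpha(f)<\beta(g)\}$. For every $g$, fix a set $J(g)$ of size at most $W$ as in the definition of width. We build a tree whose nodes at depth $i$ are lists $(j_1,h_1),\dots,(j_i,h_i)$ with distinct $j_1,\dots,j_i$. The root is the empty list. We say that $f$ *matches* a node if $\rho_{j_m}(f(j_m))=h_m$ for all $m\le i$.

At a node of depth $i<k$, let $Y$ be the set of $g$ with $\psi(g(j_m))\ne h_m$ for all $m\le i$. If $Y$ is empty, the node has no children. Otherwise choose $g^*\in Y$ with $\beta(g^*)$ maximal. For each $j\in J(g^*)\setminus\{j_1,\dots,j_i\}$, form a child by appending $(j,\psi(g^*(j)))$.

Suppose $f$ has width at least $k$ and matches this node. Since $i<k$, there is a $g$ with $(f,g)\in\Delta$ that collides with $f$ at none of $j_1,\dots,j_i$. Then $g\in Y$, and therefore $(f,g^*)\in\Delta$. It follows that $f$ and $g^*$ collide at some $j\in J(g^*)$. This $j$ differs from $j_1,\dots,j_i$, because $g^*\in Y$. Hence $f$ matches a child.

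Every $f$ of width at least $k$ therefore matches a node at depth $k$. There are at most $W^k$ such nodes, and each is matched by a fraction $K^{-k}$ of the polynomials. □

**PROOF OF PROPOSITION 2.** Consider a refutation of length $S$. It uses at most $S$ hypotheses. We process these hypotheses first, and then the lines in order.

We maintain sets $X,Y\subseteq\mathcal P$, which initially equal $\mathcal P$. The invariant is that all widths are less than $k$ in $\Delta\cap(X\times Y)$, for every processed triangle $\Delta$. Deleting elements of $X$ or $Y$ preserves the invariant.

Consider the violation set of a member of $F$. Let $m_j$ be the number of pairs $(j,a)$ that it guesses. The fraction of $f$ for which $(j,f(j))$ is guessed for at least $k$ indices $j$ is at most
$$\sum_{J'\subseteq J,\ |J'|=k}\ \prod_{j\in J'}\frac{m_j}q\ \le\ \frac{(H/q)^k}{k!}\ \le\ \Bigl(\frac e8\Bigr)^k\ \le\ 2^{-k}.$$
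Delete these $f$ from $X$. By Lemma 2, every $f$ now has width less than $k$ in the restricted triangle. By Lemma 5, the $g$ of width at least $k$ form a fraction at most $(k/K)^k\le2^{-k}$ of $\mathcal P$. Delete them from $Y$.

Next consider a line. It is covered by at most $p+1$ processed triangles. All widths in its restriction to $X\times Y$ are therefore at most $(p+1)k\le K/2$. Delete all $f$ and all $g$ of width at least $k$. By Lemma 5, this removes at most a fraction $2^{-k}$ of $\mathcal P$ on each side.

Suppose $S<2^{k-2}$. At the end, both $X$ and $Y$ contain more than half of $\mathcal P$. Choose $f\in X$. The last line is $\mathcal P^2$, so there is a set of fewer than $k$ indices in which $f$ collides with every $g\in Y$. A collision at a given index holds for a fraction $1/K$ of all $g$. Hence $|Y|/|\mathcal P|\le k/K\le1/4$, a contradiction. □

**PROOF OF THEOREM 1.** By (1) we have $|F|\le2^H$. By Lemmas 1 and 3, the following two statements hold except with probability $(2/e)^{2kd}+2^{-H}\le2^{-k}$: part (i) is true, and every member of $F$ guesses fewer than $H$ pairs. For a proof of size $T$, Propositions 1 and 2 then give
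$$\bigl((p+1)(n+1)+1\bigr)(2T+1)^{\log(kd+2)}\ge2^{k-2}.$$
Since $k\ge4\log n$, the first factor is at most $2^{k/2-2}$ for large $n$. Also $kd+2\le k^2$. Hence $2T+1\ge2^{k/(4\log k)}$, which implies (ii) for large $n$. □

**PROOF OF COROLLARY 1.** Apply Theorem 1 with $k=\lfloor n^{\varepsilon/3}\rfloor$. For large $n$, we have $\delta n/(k^2\log n)\ge n^{1-\varepsilon}$ and $k/(5\log k)\ge n^{\varepsilon/4}$. □

**PROOF OF COROLLARY 2.** Let $t:=\lfloor n^{1-2\varepsilon}\rfloor$. In a formulation with $m$ rows there are at most $m^2$ choices for an exact step, and the choice determines the outcome. Counting an equation as two inequalities, part (b) contributes at most $2m(m^2+1)^t=2^{O(n^{1-3\varepsilon/2})}$ rows. A $t$-dimensional 0/1 polytope has $O(t!)$ facets [11], so part (c) contributes $2^{O(t\log n)}$ rows. For large $n$, the three parts together have at most $2^{n^{1-\varepsilon}}$ rows. This catalogue does not depend on the objective, and Corollary 1 applies. □

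**PROOF OF LEMMA 6.** In ladder $\lambda$, the path that starts at $u(\lambda,0,s)$ ends at $u(\lambda,k,s)$ if $\sigma^\lambda$ is even. It ends on the other side if $\sigma^\lambda$ is odd. Suppose $\sigma^1$ is even and $\sigma^2$ is odd. Then the cycle through $r_0$ visits, in order,
$$r_{2kL},\ u(1,0,0),\ u(1,k,0),\ u(1,0,1),\ u(1,k,1),\ u(2,0,0),\ u(2,k,1),\ u(2,0,1),\ u(2,k,0).$$
It contains all the chosen paths, so it is a tour.

Now suppose $D_\tau$ has a Hamiltonian cycle. Every switch has exactly one entering and one leaving blue arc. The four switches of a group are therefore traversed in the same color.

All arcs that leave $u(\lambda,i-1,s)$ lead to switches $A(\lambda,i,a,s)$, and they are the only red arcs entering these switches. Hence exactly one of these switches is traversed in red. Its index $a=a_i$ does not depend on $\lambda$ or $s$. In the same way, the arcs entering $u(\lambda,i,s)$ show that exactly one group $B(\cdot,i,a_i',\cdot)$ is traversed in red.

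Both ladders consequently follow the string $\tau(v)$ for the same selection $v$. If this string is odd, the path from $u(1,0,1)$ ends at $u(1,k,0)$, whose only leaving arc closes a subtour. If it is even, the path from $u(2,0,1)$ closes a subtour through $u(2,k,1)$. Both cases are contradictions. □

**PROOF OF LEMMA 7.** Let the inequality be $w^Tx\le b$. For fixed $v$ we can write
$$w^Tz(v,\sigma^1,\sigma^2)=w_0+\phi_1(\sigma^1)+\phi_2(\sigma^2),$$
where $\phi_1$ and $\phi_2$ are linear. Let $\xi^\lambda(v)$ maximize $\phi_\lambda$ over $\{0,1\}^k$.

Suppose $\sigma^\lambda\ne\xi^\lambda(v)$. Flipping a bit of $\sigma^\lambda$ in which the two strings differ changes its parity and does not decrease $\phi_\lambda$. If this holds for both $\lambda$, we can therefore make $\sigma^1$ even and $\sigma^2$ odd without decreasing $w^Tz$. By Lemma 6 the result is a tour. Hence $w^Tz(v,\sigma^1,\sigma^2)\le b$. □

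**PROOF OF LEMMA 8.** Let $Z$ be the fraction in question, and let $t:=\lceil L^2/8\rceil$. The expectation of $Z^t$ is the probability that $t$ independent uniform selections all satisfy $\tau(v)=\xi(v)$. Fix the selections, and let $n_i$ be the number of distinct entries of $\tau_i$ that they read. The event prescribes all these entries, so its probability is at most $\prod_i2^{-n_i}$.

The numbers $n_1,\dots,n_k$ are independent. For a fixed $i$, each selection repeats an earlier entry with conditional probability at most $(t-1)/L^2\le1/8$. Hence
$$\mathbb E\,2^{-n_i}\le\Bigl(\frac12+\frac12\cdot\frac18\Bigr)^t=\Bigl(\frac9{16}\Bigr)^t ,$$
and $\mathbb E\,Z^t\le(9/16)^{kt}$. By Markov's inequality, $Z>(3/4)^k$ holds with probability at most $(3/4)^{kt}\le(3/4)^{kL^2/8}$. □

**PROOF OF THEOREM 2.** Apply Lemma 8 to the $2|F|$ maps given by Lemma 7. These maps do not depend on $\tau$. Since $L\ge N/(210k)$, we have
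$$\frac{kL^2}{8}\log\frac43>\frac{N^2}{10^6k}\ge\log(2|F|).$$
Hence there are tables $\tau$ for which every one of these maps agrees with $\tau(v)$ on at most a fraction $(3/4)^k$ of the selections. Let $G:=G_\tau$, which is non-Hamiltonian by Lemma 6.

By Lemma 7, each member of $F$ is violated by $z(v,\tau(v),\tau(v))$ for at most a fraction $2(3/4)^k$ of the selections. Fewer than $\frac12(4/3)^k$ members therefore leave one of these 2-factors of $G$ feasible. □

**PROOF OF COROLLARY 3.** Apply Theorem 2 with $k=\lfloor\eta N^\varepsilon\rfloor$ for (i), and with $k=\lfloor\eta N/\log N\rfloor$ for (ii), where $\eta>0$ is a sufficiently small constant. Give distance 1 to the edges of $G$ and distance 2 to all other edges. Every tour has length at least $N+1$.

Suppose a method uses fewer than $\frac12(4/3)^k$ members of $F$ in its whole tree. Some 2-factor of $G$ satisfies all of them. This 2-factor is an integer point of the root system, and every operation retains it in at least one child. It is therefore feasible at some leaf. The LP bound at that leaf is at most $N$, so optimality has not been proved. □
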